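# Stable Reconstruction of Viscoelastic Flows from Energy-Based Kernel Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced description of a flow is useful only if it can be turned back into an admissible flowfield without greatly amplifying errors. Otto, Oishi, Amaral, Brunton, and Kutz embedded viscoelastic flowfields in a reproducing kernel Hilbert space (RKHS) whose squared norm is the mechanical energy. We ask whether this embedding has a left inverse, defined on the whole RKHS, that is Lipschitz in the energy metric. For all six of their stress models we show that it does, with constant at most 2. For the two FENE models the optimal constant is exactly 2, for every extensibility, Reynolds number, and Weissenberg number. More generally, when the elastic energy is a power series in the trace of the conformation tensor with nonnegative coefficients, we prove that the lifted tensors form a nonpositively curved space. This gives an exact geometric formula for the optimal constant, and a necessary and sufficient condition on the coefficients for it to be finite. The condition fails for the logarithmic Warner potential. We also construct an explicit stable inverse for the FENE kernels, and exhibit a travelling front whose linear reconstruction violates finite extensibility at arbitrarily high rank.

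*Keywords: viscoelastic flow, preimage problem, kernel principal component analysis, Lipschitz retraction, nonpositive curvature*

## 1 Introduction

Data-driven models of fluid flows usually operate on features rather than on flowfields. These features are truncated, interpolated, and forecast, so the vector that is finally decoded rarely represents any state exactly. A decoder should nevertheless return a physical state, and nearby inputs should give nearby states. Lipschitz continuity is the standard form of the second requirement [1].

For kernel principal component analysis (KPCA), decoding is known as the preimage problem [2]. The classical approach of Mika et al. [3] seeks the state whose lift is nearest to the given vector. A second approach reads off the coordinates of the state using linear functionals on the RKHS, as in the recent work of N'konzi and Klus [4].

Otto et al. [5] constructed kernels that reproduce the mechanical energy of viscoelastic flows. They proved that the velocity and the square root of the conformation tensor can be recovered linearly, with an $L^2$ error controlled by the discarded KPCA eigenvalues. They also argued that errors ought to be measured in the energy metric. For nonlinear stress models, however, $L^2$ error does not control error in that metric, and a linear reconstruction need not be a state at all. This raises the question studied here: *can the embedding be inverted stably in its own metric, and with what constant?*

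The closest result we know comes from phase retrieval. Balan and Zou [6] constructed a retraction onto the image of the quadratic lift $x\mapsto xx^*$ with Lipschitz constant at most $3+2\sqrt2$. Viscoelastic kernels can mix infinitely many degrees, and we will see that this mixing can destroy stability. The Riemannian metrics induced by kernels were studied by Burges [7], and Zavatone-Veth et al. [8] observed negative curvature in examples arising from neural networks. We connect curvature to inversion through the extension theorem of Lang and Schroeder [9].

In this paper we answer the question for every kernel generated by an unbounded power series, with nonnegative coefficients, in the trace of the conformation tensor. We identify the optimal constant geometrically and compute it from the coefficients up to absolute factors. We then show that a nonpositive Schwarzian derivative of the energy forces the constant to be at most 2. The FENE energies are Möbius functions, and they attain this bound. A separate argument covers the Giesekus model. Finally, we apply these results to KPCA and show that neither of the two standard approaches is stable.

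## 2 Stress models, kernels, and preimage maps

Let $d\ge2$ and let $\Omega\subset\mathbb R^d$ have finite positive measure. A state $q=(u,c)$ consists of a velocity field and a conformation tensor field with values in the positive semidefinite cone $\mathbb S^d_+$. We write $b=\sqrt c$. The symmetric matrices $\mathbb S^d$ carry the inner product $\langle a,b\rangle=\operatorname{tr}(ab)$ and its norm $|b|$. The kernels of [5] have the form
$$
k(q_1,q_2)=\frac12\int_\Omega\big[u_1\cdot u_2+\theta\,\tilde k(c_1,c_2)\big]\,dx,
$$
where $\theta>0$ depends on the viscosity ratio and on the Reynolds and Weissenberg numbers. The energy is $\mathcal E(q)=k(q,q)$, and $\mathcal F$ is the set of states with finite energy. The feature map $\Phi:\mathcal F\to\mathcal H$ into the RKHS defines the energy metric $d_{\mathcal E}(q_1,q_2)=\|\Phi(q_1)-\Phi(q_2)\|$.

Call a series $\psi(t)=\sum_{p\ge0}w_pt^p$ with radius of convergence $L^2\in(0,\infty]$ *admissible* if all $w_p\ge0$ and $\psi(t)\to\infty$ as $t\uparrow L^2$. Its *trace kernel* is
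$$
\tilde k(c_1,c_2)=\psi(\langle b_1,b_2\rangle),\qquad b_1,b_2\in X:=\{b\in\mathbb S_+^d:|b|<L\}.
$$
Five of the six kernels in [5] are trace kernels with admissible $\psi$. Table 1 lists them together with our results.

| Model | $\psi(t)$ | Parameters | Optimal constant $\Lambda$ |
|---|---|---|---|
| Oldroyd-B | $t$ | none | $1$ |
| Giesekus | not a trace kernel | $\alpha\ge0$ | $\le\sqrt2$ |
| FENE-P | $L^2t/(L^2-t)$ | $L>0$ | $2$ |
| FENE-CR | $(L^2-d)t/(L^2-t)$ | $L^2>d$ | $2$ |
| Linear PTT | $t+\varepsilon(t-d)^2$ | $0<\varepsilon\le1/(2d)$ | $\le2$ |
| Nonlinear PTT | $(t-d)e^{\varepsilon(t-d)}+d$ | $0<\varepsilon\le1/d$ | $\le2$ |

*Table 1. The parameter ranges are those in which [5] constructs the kernels.*

For a trace kernel, define the pointwise feature map
$$
\varphi(b)=\big(\sqrt{w_p}\,b^{\otimes p}\big)_{p\ge1}\in H:=\bigoplus_{p\ge1}(\mathbb S^d)^{\otimes p},
$$
so that $\langle\varphi(a),\varphi(b)\rangle=\psi(\langle a,b\rangle)-w_0$. As in [5], we identify $\mathcal H$ with the closed span in $L^2(\Omega;\mathbb R^d\times\mathbb R\times H)$ of the fields
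$$
\Phi(q)=2^{-1/2}\big(u,\ \sqrt{\theta w_0},\ \sqrt\theta\,\varphi\circ b\big).
$$
A general element of $\mathcal H$ is written $F=2^{-1/2}(v,\sqrt\theta\,\phi_0,\sqrt\theta\,\phi)$.

A *preimage map* is a map $Q:\mathcal H\to\mathcal F$ with $Q\circ\Phi=\mathrm{Id}$. We study the constant
$$
\Lambda=\inf_Q\ \sup_{F\ne F'}\frac{d_{\mathcal E}(Q(F),Q(F'))}{\|F-F'\|}\in[1,\infty].
$$

Suppose that $\Pi:H\to X$ satisfies $\Pi\circ\varphi=\mathrm{Id}$ and that $\varphi\circ\Pi$ is $C$-Lipschitz. Then $C\ge1$, and integration over $\Omega$ shows that
$$
Q(F)(x)=\big(v(x),\ \Pi(\phi(x))^2\big) \tag{1}
$$
has finite energy and defines a $C$-Lipschitz preimage map. We call such maps *local*. They recover the velocity linearly, so linear combinations of lifted incompressible snapshots are decoded to incompressible fields.

## 3 Optimal stability in the energy metric

For $a,b\in X$, let $\rho(a,b)$ be the infimum of the lengths of curves in $\varphi(X)$ joining $\varphi(a)$ to $\varphi(b)$. Recall that a geodesic metric space is CAT(0) if its triangles are at least as thin as Euclidean triangles with the same side lengths [10]. Our first theorem identifies $\Lambda$ with the distortion of $\varphi(X)$ in Gromov's sense, that is, the worst ratio of path length to chord length.

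**Theorem 1.** *For every admissible $\psi$, the space $(X,\rho)$ is complete and CAT(0), and*
$$
\Lambda=\sup_{a\ne b\in X}\frac{\rho(a,b)}{\|\varphi(a)-\varphi(b)\|}. \tag{2}
$$
*In particular, $\Lambda$ is independent of $\theta$ and $\Omega$. When it is finite, it is attained by a local preimage map.* The proof is in Appendix A.

The next theorem decides when (2) is finite. Split the energy into dyadic blocks $\psi_j(t)=\sum_{2^j\le p<2^{j+1}}w_pt^p$, $j\ge0$, and put
$$
D_J(t)^2=\sum_{p\ge1}\min(1,2^{-J}p)^2\,w_pt^p,\qquad
\Gamma=\sup_{0<t<L^2}\ \sup_{J\in\{0,1,\dots\}}\ \frac{\sum_{j\ge J}\sqrt{\psi_j(t)}}{D_J(t)}.
$$
Taking $J=0$ shows that $\Gamma\ge1$. This quantity is large when many dyadic ranges of degrees carry comparable shares of the energy.

**Theorem 2.** *For every admissible $\psi$,*
$$
\Gamma/6\le\Lambda\le12\,\Gamma.
$$
*Hence a Lipschitz preimage map exists if and only if $\Gamma<\infty$.* The proof is in Appendix B.

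For the energies used in rheology, a convexity condition gives a sharp bound.

**Theorem 3.** *Let $\psi$ be admissible and let $0<\nu\le1$. If $(\psi')^{-1/(1+\nu)}$ is convex on $(0,L^2)$, then*
$$
\Lambda\le\sqrt{2+2/\nu}.
$$
*Equality holds for $\psi(t)=M[(1-t/L^2)^{-\nu}-1]$, for all $M,L\in(0,\infty)$.* The proof is in Appendix C.

For $\nu=1$ the hypothesis says that the Schwarzian derivative $\psi'''/\psi'-\frac32(\psi''/\psi')^2$ is nonpositive, and the conclusion is $\Lambda\le2$. We now work through the models.

**Example 1.** For the **Oldroyd-B** model, $\varphi(X)$ is the closed convex cone $\mathbb S^d_+$. Projection onto it gives $\Lambda=1$.

**Example 2.** For the **FENE-P** and **FENE-CR** models, $\psi(t)=Mt/(L^2-t)$ with $M=L^2$ and $M=L^2-d$, respectively. This is the equality case of Theorem 3 with $\nu=1$, so $\Lambda=2$.

**Example 3.** For the **linear** and **nonlinear PTT** models, $\psi'(t)$ equals $1+2\varepsilon(t-d)$ and $[1+\varepsilon(t-d)]e^{\varepsilon(t-d)}$, respectively. Both functions are positive and log-concave for $t>0$. Thus $(\psi')^{-1/2}$ is log-convex, hence convex, and $\Lambda\le2$.

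**Example 4.** For the **Giesekus** model, the pointwise feature map is $\varphi(b)=(b,\sqrt\alpha(b^2-I))$. We use Minty's parametrization of monotone graphs [11]. For $Y,Z\in\mathbb S^d$, let $\Pi(Y,Z)$ be the unique $b\in\mathbb S_+^d$ with
$$
b+\sqrt\alpha\,b^2=(Y+Z+\sqrt\alpha\,I)_+ ,
$$
where the subscript denotes projection onto $\mathbb S^d_+$. Then $\Pi\circ\varphi=\mathrm{Id}$. For $a,b\in\mathbb S^d_+$ we have $\langle a-b,a^2-b^2\rangle=\operatorname{tr}[(a+b)(a-b)^2]\ge0$, and so
$$
\|\varphi(a)-\varphi(b)\|\le\big|(a+\sqrt\alpha\,a^2)-(b+\sqrt\alpha\,b^2)\big|.
$$
Since $(Y,Z)\mapsto Y+Z$ has norm $\sqrt2$, the map $\varphi\circ\Pi$ is $\sqrt2$-Lipschitz. Formula (1) gives $\Lambda\le\sqrt2$.

**Example 5.** The **Warner** spring potential $\psi(t)=-L^2\log(1-t/L^2)$ is the stretching part of the FENE-P free energy [12]. It is admissible, and its kernel permits linear reconstruction as in [5]. Scale so that $L=1$. Then $w_p=1/p$, so $\psi_j\le1$ and $\sqrt{\psi_j}\ge\psi_j$. Taking $J=0$ gives $\Gamma\ge\sup_t\sqrt{\psi(t)}=\infty$. This kernel has *no* Lipschitz preimage map. Since $1/\psi'$ is affine, it lies exactly at the excluded endpoint $\nu=0$ of Theorem 3.

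**Example 6.** For a **polynomial** of degree $m$, at most $1+\log_2m$ blocks are nonzero. Since $D_J^2\ge\sum_{j\ge J}\psi_j$, the Cauchy–Schwarz inequality gives
$$
\Lambda\le12\sqrt{1+\log_2m},
$$
whatever the nonnegative coefficients. For $\psi(t)=\sum_{p=1}^mt^p/p$, the argument of Example 5 at $t=1$ gives $\Lambda\ge\frac16\sqrt{\ln m}$. The worst constant in degree $m$ therefore has order $\sqrt{\log m}$.

## 4 Reconstructing flowfields from principal components

Let $\mu$ be a probability measure on $\mathcal F$ with mean energy $\bar{\mathcal E}\in(0,\infty)$, and let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be its KPCA eigenvalues. Let $P_N$ be the orthogonal projection onto the leading $N$-dimensional principal subspace, which is affine in centered KPCA. The discarded fraction of the energy is
$$
\epsilon_N=\frac1{\bar{\mathcal E}}\int\|\Phi(q)-P_N\Phi(q)\|^2\,d\mu=\frac1{\bar{\mathcal E}}\sum_{j>N}\sigma_j^2 .
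$$
Our theorems control both of the energetic errors that are evaluated numerically in [5].

**Corollary 1.** *For each model in Table 1 there is a preimage map $Q$, independent of $\mu$ and $N$, such that $\hat q=Q(P_N\Phi(q))$ satisfies*
$$
\frac1{\bar{\mathcal E}}\int d_{\mathcal E}(q,\hat q)^2\,d\mu\le4\epsilon_N,\qquad
\frac1{\bar{\mathcal E}}\int|\mathcal E(q)-\mathcal E(\hat q)|\,d\mu\le4\sqrt{\epsilon_N}+4\epsilon_N .
$$
*The resulting decoder $\mathbb R^N\to(\mathcal F,d_{\mathcal E})$ is 2-Lipschitz on all of $\mathbb R^N$.*

*Proof.* Take a 2-Lipschitz preimage map $Q$. Then $d_{\mathcal E}(q,\hat q)\le2\|\Phi(q)-P_N\Phi(q)\|$, which gives the first bound. The second follows by Cauchy–Schwarz from
$$
|\mathcal E(q)-\mathcal E(\hat q)|\le2\sqrt{\mathcal E(q)}\,d_{\mathcal E}(q,\hat q)+d_{\mathcal E}(q,\hat q)^2.
$$
Finally, the principal components are isometric coordinates on the principal subspace. ∎

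A nearest preimage, when it exists, obeys the same two error bounds by the triangle inequality. The additional content of the corollary is stability, which both standard methods lack.

**Proposition 1.** *Let $\psi$ be admissible and not affine, with $w_1>0$.*

1. *No preimage map that depends only on the linearly reconstructed fields $(u,b)$ is Lipschitz. This includes any clipping of those fields.*
2. *There is no continuous map sending every $F\in\mathcal H$ to a nearest point of $\Phi(\mathcal F)$.*

The proof is in Appendix D.

The optimal map in Theorem 1 comes from an extension theorem and is not explicit. For the FENE models, a formula is available at the price of a larger constant. It adapts an idea from [6], which is to shrink the nearest point so that the output vanishes before that point becomes ambiguous.

**Theorem 4.** *Let $\psi(t)=Mt/(L^2-t)$. For $\phi\in H$, let $a$ minimize $\|\phi-\varphi(a)\|$ over $X$, and let $\delta$ be the minimum. Put*
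$$
\eta=\max(\|\phi\|-4\delta,\,0),\qquad
\Pi(\phi)=\frac{L\eta}{\sqrt{M+\eta^2}}\,\frac a{|a|},
$$
*with $\Pi(\phi)=0$ if $\eta=0$. The minimizer is unique and nonzero whenever $\eta>0$. Formula (1) then defines a preimage map with Lipschitz constant at most $\sqrt{59}<8$, and $\mathcal E(Q(F))\le\|F\|^2$.* The proof is in Appendix D.

In empirical KPCA, $\phi(x)=\sum_i\gamma_i\varphi(b_i(x))$ is a combination of snapshots. At each grid point one therefore seeks the global minimum of
$$
\psi(|a|^2)-2\sum_i\gamma_i\,\psi(\langle b_i(x),a\rangle).
$$
This uses only kernel evaluations, and it has three unknowns when $d=2$ and six when $d=3$.

## 5 A case study: a travelling stress front

Consider a synthetic data set for which centered KPCA can be carried out exactly. Take either FENE model on $\Omega=(0,2\pi)\times(0,1)^{d-1}$, with a fixed uniform velocity and
$$
b_\xi(x)=\frac L{\sqrt d}\big[0.7+0.27\,S(x_1-\xi)\big]I,\qquad
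S(y)=\operatorname{sgn}\sin y=\frac4\pi\sum_{j\text{ odd}}\frac{\sin jy}{j}.
$$
The phase $\xi$ is uniform on $(0,2\pi)$. Every snapshot satisfies $\operatorname{tr}c<0.95L^2$.

Since $b_\xi$ takes only two values, $\varphi(b_\xi(x))=A+S(x_1-\xi)B$ for fixed $A,B\in H$. Expanding $\sin j(x_1-\xi)$ gives the singular value decomposition of the centered data. The nonzero eigenvalues occur in pairs proportional to $j^{-2}$, and the principal components are multiples of $\cos j\xi$ and $\sin j\xi$.

At rank $N=2m$, projection therefore replaces $S$ by the sum $S_m$ of its first $m$ terms. Both the linear operator and the least-squares fit of [5] return
$$
\hat b_\xi(x)=\frac L{\sqrt d}\big[0.7+0.27\,S_m(x_1-\xi)\big]I .
$$
By the Gibbs phenomenon,
$$
S_m\Big(\frac{\pi}{2m}\Big)\to\frac2\pi\int_0^\pi\frac{\sin y}y\,dy>1.17,
$$
and $0.7+0.27\cdot1.17>1$. For all large $m$, *every* reconstructed snapshot thus has $\operatorname{tr}\hat c>L^2$ on a set of positive measure. It lies outside $\mathcal F$, although its $L^2$ error tends to zero.

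From the same principal components, the maps of Corollary 1 and Theorem 4 return finite-energy states at every rank. Their mean squared error in $d_{\mathcal E}$ is $O(1/N)$.

## 6 Discussion

For trace kernels, the only obstruction to stable reconstruction is that a short chord between lifted tensors may require a long path through lifted tensors. For the standard stress models, paths need be at most twice as long as chords. The Warner potential shows that this is an additional property of those models, which does not follow from energy compatibility, injectivity, or linear reconstruction.

These conclusions concern the kernel and not just its diagonal. When $w_0=0$, the feature map $b\mapsto\sqrt{\psi(|b|^2)}\,b/|b|$ reproduces the same energy and has convex image, but it generally defines a different metric. We have not determined the exact constants for the Giesekus and PTT kernels, nor an explicit FENE map attaining the constant 2. The performance of Theorem 4 on simulation data also remains to be tested.

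## Appendix A. Proof of Theorem 1

We use three published results.

- **(F1)** A complete, simply connected Riemannian manifold of nonpositive sectional curvature is CAT(0). In particular, it is uniquely geodesic [10, II.1A.6 and II.4.1].
- **(F2)** A complete length metric that is a pointwise limit of CAT(0) metrics on the same set is CAT(0) [10, II.3.9].
- **(F3)** A $C$-Lipschitz map from a subset of a Hilbert space into a complete CAT(0) space has a $C$-Lipschitz extension to the whole Hilbert space ([9]; see also [13, Theorem 5.4]).

The map $\varphi$ is defined and smooth on the ball $\mathbb B=\{b\in\mathbb S^d:|b|<L\}$. It is injective on $X$, because $a^{\otimes p}=b^{\otimes p}$ forces $a=\pm b$. Also $\|\varphi(b)\|\to\infty$ as $|b|\to L$. Hence $\varphi$ is a homeomorphism of $X$ onto a closed subset of $H$. The metric $\rho$ lies between the chord length and the length of the lifted straight segment. It is therefore a complete length metric inducing the usual topology on $X$.

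With $r=|b|$ and $t=r^2$, the pullback metric is
$$
g=\psi'(t)|db|^2+\psi''(t)\langle b,db\rangle^2=ds^2+f^2g_{\mathrm{sphere}}, \tag{3}
$$
where
$$
s(0)=0,\qquad \frac{ds}{dr}=\sqrt{\psi'(t)+t\psi''(t)},\qquad f(r)=r\sqrt{\psi'(t)}.
$$
It is positive definite away from the origin, and also at the origin if $w_1>0$. By (3), the length of a curve is at least the variation of $s$ along it. In particular, radial segments are shortest paths.

**Lemma 1.** *The space $(X,\rho)$ is CAT(0).*

*Proof.* First suppose that $w_1>0$. The manifold $(\mathbb B,g)$ is complete because $s(|b|)\ge\|\varphi(b)\|\to\infty$ as $|b|\to L$. The sectional curvatures of the warped product (3) lie between $-f_{ss}/f$ and $(1-f_s^2)/f^2$. Differentiation gives
$$
f_s=\sqrt{1+t\psi''(t)/\psi'(t)}\ge1 .
$$
The ratio $t\psi''/\psi'$ is the mean of $p-1$ under probabilities proportional to $pw_pt^{p-1}$. Its derivative with respect to $\log t$ is the corresponding variance, so $f_{ss}\ge0$. The curvature is thus nonpositive away from the origin, and at the origin by continuity. By (F1), $(\mathbb B,g)$ is CAT(0).

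The set $X$ is the intersection of the half-balls $\{b\in\mathbb B:\langle b,zz^T\rangle\ge0\}$ over $z\in\mathbb R^d\setminus\{0\}$. Reflection in each bounding hyperplane is an isometry of $g$. If a geodesic left a half-ball and returned, a subarc and its reflection would be distinct geodesics with the same endpoints. Hence $X$ is geodesically convex. The metric $\rho$ is therefore the restriction of the Riemannian distance, and it is CAT(0).

Now suppose that $w_1=0$, and let $\rho_\epsilon\ge\rho$ be the metric associated with $\psi(t)+\epsilon t$. Consider a curve of finite $\rho$-length. If it avoids the origin, it has finite Euclidean length by (3). If it meets the origin, replace it by two radial segments, which does not increase its length. For a curve of finite Euclidean length $\ell$, the $\rho_\epsilon$-length exceeds the $\rho$-length by at most $\sqrt\epsilon\,\ell$. Thus $\rho_\epsilon\to\rho$ pointwise, and (F2) applies. ∎

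*Proof of Theorem 1.* Let $C$ be the supremum in (2). If it is finite, then $\varphi^{-1}:\varphi(X)\to(X,\rho)$ is $C$-Lipschitz. By Lemma 1 and (F3), it has a $C$-Lipschitz extension $\Pi:H\to(X,\rho)$. Since $\varphi:(X,\rho)\to H$ is 1-Lipschitz, formula (1) gives a local preimage map with constant at most $C$.

Conversely, let $Q$ be any $C'$-Lipschitz preimage map, local or not. Fix $a,b\in X$ and put $\Delta=\|\varphi(a)-\varphi(b)\|$. Using the constant states $(0,a^2)$ and $(0,b^2)$, define
$$
(u_\tau,b_\tau^2)=Q\big((1-\tau)\Phi(0,a^2)+\tau\Phi(0,b^2)\big),\qquad G(\tau)=\varphi\circ b_\tau .
$$
The curve $G:[0,1]\to L^2(\Omega;H)$ is Lipschitz with constant $C'|\Omega|^{1/2}\Delta$. It is therefore the integral of its derivative, which we regard as an element of $L^2((0,1)\times\Omega;H)$.

By Fubini's theorem, for almost every $x$ the continuous curve
$$
\tau\mapsto\varphi(a)+\int_0^\tau G'(\tau',x)\,d\tau'
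$$
equals $\varphi(b_\tau(x))$ at all rational $\tau$. Since $\varphi(X)$ is closed, this curve stays in $\varphi(X)$, and it ends at $\varphi(b)$. Cauchy–Schwarz gives $\rho(a,b)^2\le\int_0^1\|G'(\tau,x)\|^2d\tau$. Integrating over $\Omega$ yields $\rho(a,b)\le C'\Delta$, so $C\le C'$. ∎

## Appendix B. Proof of Theorem 2

Let $a,b\in X$ have norms $r_1,r_2$ and make an angle $\vartheta$. Positive semidefiniteness gives $\vartheta\le\pi/2$. The chord splits into radial and angular terms:
$$
\|\varphi(a)-\varphi(b)\|^2=\chi(r_1,r_2)^2+2\big[\psi(r_1r_2)-\psi(r_1r_2\cos\vartheta)\big], \tag{4}
$$
where $\chi(r_1,r_2)^2=\sum_{p\ge1}w_p(r_1^p-r_2^p)^2$. The angular term is nondecreasing in $r_1r_2$, as its power series shows. We first treat radial segments.

**Lemma 2.** *We have*
$$
\frac\Gamma6\le\sup_{0\le r_1<r_2<L}\frac{s(r_2)-s(r_1)}{\chi(r_1,r_2)}\le6.4\,\Gamma .
$$

*Proof.* Put $t=r_2^2$ and $r_1=r_2e^{-\tau}$, with $0<\tau\le\infty$. Then
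$$
s(r_2)-s(r_1)=\int_0^\tau V(y)\,dy,\qquad V(y)^2=\sum_{p\ge1}p^2w_pt^pe^{-2py},
$$
and $\chi^2=\sum_{p\ge1}w_pt^p(1-e^{-p\tau})^2$.

For the lower bound take $\tau=2^{-J}$, so that $\chi\le D_J(t)$. If $2^{-j-1}\le y\le2^{-j}$ and $2^j\le p<2^{j+1}$, then $py\in[\frac12,2]$ and $pye^{-py}\ge\frac14$. Thus $V(y)\ge\sqrt{\psi_j(t)}/(4y)$ on that interval. Summing over $j\ge J$ gives
$$
\int_0^\tau V\ge\frac{\ln2}4\sum_{j\ge J}\sqrt{\psi_j(t)}\ge\frac16\sum_{j\ge J}\sqrt{\psi_j(t)} .
$$

For the upper bound, let $J\ge0$ be the least integer with $2^J\tau\ge1$. Since $1-e^{-y}\ge(1-e^{-1})\min(1,y)$, we have $D_J(t)\le1.6\chi$. Moreover,
$$
V(y)\le\Big(\sum_{1\le p<2^J}p^2w_pt^p\Big)^{1/2}+\sum_{j\ge J}2^{j+1}e^{-2^jy}\sqrt{\psi_j(t)} .
$$
The first term vanishes if $J=0$. Otherwise it is at most $2^JD_J(t)$, and $2^J\tau<2$. Therefore
$$
\int_0^\tau V\le2D_J(t)+2\sum_{j\ge J}\sqrt{\psi_j(t)}\le4\Gamma D_J(t)\le6.4\,\Gamma\chi .\qquad∎
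$$

*Proof of Theorem 2.* Radial segments are shortest paths, so the lower bound follows from Theorem 1 and Lemma 2.

For the upper bound, Lemma 2 covers pairs containing the origin, so let $0<r_1\le r_2$. Set
$$
r_0=r_1\sqrt{\cos\vartheta},\qquad A=\sqrt{2[\psi(r_1^2)-\psi(r_0^2)]} .
$$
By (4), $\chi(r_1,r_2)^2+A^2\le\|\varphi(a)-\varphi(b)\|^2$.

Join $a$ to $b$ within $X$ by moving radially inward to radius $r_0$, along a circular arc to the ray through $b$, and then outward. The inequality $\vartheta^2\cos\vartheta\le2(1-\cos\vartheta)$ and the convexity of $\psi$ bound the squared length of the arc:
$$
\vartheta^2r_0^2\psi'(r_0^2)\le2(r_1^2-r_0^2)\psi'(r_0^2)\le A^2 .
$$
Also $\chi(r_0,r_1)^2\le\sum_pw_p(r_1^{2p}-r_0^{2p})=A^2/2$. Apply Lemma 2 to the two radial pieces between $r_0$ and $r_1$, and to the piece between $r_1$ and $r_2$. Since $\Gamma\ge1$,
$$
\rho(a,b)\le A+6.4\,\Gamma\big(\sqrt2A+\chi(r_1,r_2)\big)\le\Gamma\big(10.1A+6.4\chi(r_1,r_2)\big).
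$$
As $10.1^2+6.4^2<12^2$, Cauchy–Schwarz and Theorem 1 finish the proof. ∎

## Appendix C. Proof of Theorem 3

We estimate the lengths of lifted straight lines. Write a line meeting $\mathbb B$ as $b(y)=b_0+y\omega$, with $|\omega|=1$ and $\langle b_0,\omega\rangle=0$. The point $b_0\in\mathbb B$ need not lie in $X$. With $t_0=|b_0|^2$, define the continuous increasing function
$$
n(y)=\operatorname{sgn}(y)\sqrt{\psi(t_0+y^2)-\psi(t_0)} .
$$
Note that $|n(y)|=\|\varphi(b(y))-\varphi(b_0)\|$. Put $\lambda=\sqrt{1+1/\nu}$.

**Lemma 3.** *Under the hypothesis of Theorem 3, the curve $\varphi(b(y))$, $y_1\le y\le y_2$, has length at most $\lambda\,[n(y_2)-n(y_1)]$.*

*Proof.* Fix $y\ne0$, and let $t=t_0+y^2$ and $\kappa=\psi''(t)/\psi'(t)\ge0$. The convex function $(\psi')^{-1/(1+\nu)}$ lies above its tangent at $t$. This gives
$$
\psi'(t-z)\le\psi'(t)\Big(1+\frac{\kappa z}{1+\nu}\Big)^{-1-\nu},\qquad0\le z<t .
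$$
If $\kappa>0$, integration over $0<z<y^2$ yields
$$
n(y)^2\le\frac{\lambda^2\psi'(t)}\kappa\Big[1-\Big(1+\frac{\kappa y^2}{1+\nu}\Big)^{-\nu}\Big]\le\frac{\lambda^2y^2\psi'(t)}{1+\kappa y^2}.
$$
The last step uses $(1+\kappa y^2/(1+\nu))^\nu\le1+\kappa y^2$, which holds because $\nu\le1$. The resulting bound on $n(y)^2$ is immediate if $\kappa=0$. By (3), the squared speed of the curve is
$$
\psi'(t)(1+\kappa y^2)\le\lambda^2\,\frac{y^2\psi'(t)^2}{n(y)^2}=\lambda^2n'(y)^2 .
$$
Taking square roots and integrating proves the lemma. ∎

*Proof of Theorem 3.* Let $a=b(y_1)$ and $b=b(y_2)$ lie in $X$, with $y_1<y_2$, and write $n_i=n(y_i)$. The segment between them lies in $X$, so $\rho(a,b)\le\lambda(n_2-n_1)$.

If $y_1y_2\ge0$, the triangle inequality gives $\|\varphi(a)-\varphi(b)\|\ge n_2-n_1$. If $y_1y_2<0$, then $0\le\langle a,b\rangle=t_0+y_1y_2<t_0$. It follows that
$$
\|\varphi(a)-\varphi(b)\|^2=n_1^2+n_2^2+2\big[\psi(t_0)-\psi(\langle a,b\rangle)\big]\ge\tfrac12(n_2-n_1)^2 .
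$$
In both cases $\rho(a,b)\le\sqrt2\lambda\|\varphi(a)-\varphi(b)\|$, and Theorem 1 gives the upper bound.

For equality, scale so that $\psi(t)=(1-t)^{-\nu}-1$. This function is admissible, and $(\psi')^{-1/(1+\nu)}$ is affine. Let $n(r)=\sqrt{\psi(t)}$ with $t=r^2$. As $r\uparrow1$,
$$
\Big(\frac{ds}{dn}\Big)^2=\frac{\psi\,(\psi'+t\psi'')}{t\,(\psi')^2}\to\lambda^2,\qquad\frac{f^2}{n^2}=\frac{t\psi'}\psi\to\infty .
$$
Hence $s/n\to\lambda$ and $f/s\to\infty$.

Take $a=r\operatorname{diag}(1,0,\dots,0)$ and $b=r\operatorname{diag}(0,\dots,0,1)$. These matrices are orthogonal, so their chord has length $\sqrt2\,n(r)$. Let $r_0$ be the smallest radius on the geodesic joining them. By (3), the monotonicity of $f$, and comparison with the path through the origin,
$$
\max\Big\{\frac\pi2f(r_0),\ 2s(r)-2s(r_0)\Big\}\le\rho(a,b)\le2s(r).
$$
Since $f/s\to\infty$ and $s(r)\to\infty$, the bound on $f(r_0)$ forces $s(r_0)=o(s(r))$. Thus $\rho(a,b)\sim2s(r)\sim2\lambda n(r)$, and the ratio in (2) tends to $\sqrt2\lambda$. ∎

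## Appendix D. Proofs of Proposition 1 and Theorem 4

*Proof of Proposition 1.* (1) Linear reconstruction reads off the velocity and the degree-one component of $\phi$. Fix $\omega\in\mathbb S^d_+$ with $|\omega|=1$, and let $F_r=\Phi(0,r^2\omega^2)$ for $0\le r<L$. Let $\dot F_0\in\mathcal H$ be the right derivative at $r=0$.

The vectors $F_0+r\dot F_0$ and $F_r$ have the same linear reconstruction. A preimage map of the stated kind must therefore send $F_0+r\dot F_0$ to $(0,r^2\omega^2)$. If it were Lipschitz, then $r\mapsto\varphi(r\omega)$ would be Lipschitz, and $\psi'$ would be bounded by (3). This is impossible for an admissible $\psi$ that is not affine.

(2) Suppose that such a map exists, and let $F'$ be any nearest point to $F$. Every point strictly between $F$ and $F'$ has $F'$ as its only nearest point. By continuity, the map sends $F$ to $F'$, so nearest points are unique.

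A subset of a Hilbert space whose nearest-point map is everywhere defined, single-valued, and continuous is convex [14]. Projection onto $\Phi(\mathcal F)$ would then give $\Lambda=1$. But $w_1>0$ and $w_p>0$ for some $p\ge2$, so the shortest paths $r\mapsto\varphi(r\omega)$ are not straight. Hence $\Lambda>1$ by Theorem 1, a contradiction. ∎

For Theorem 4, scale so that $M=L=1$. The main step is a tangent estimate of the kind Federer used to characterize sets of positive reach [15].

**Lemma 4.** *Let $\psi(t)=t/(1-t)$, let $a,b\in X$, and put $\Delta=\varphi(b)-\varphi(a)$. Some nonnegative multiple $T$ of $D\varphi(a)(b-a)$ satisfies*
$$
\|\Delta-T\|\le\frac{\|\Delta\|^2}{\sqrt{1+\|\varphi(a)\|^2}} .
$$

*Proof.* Assume $a\ne b$. Parametrize the line from $a$ to $b$ as in Appendix C, and put $\xi=y/\sqrt{1-t_0}\in(-1,1)$. The vectors $(1,\varphi(b(y)))$ have inner products $[(1-t_0)(1-\xi\xi')]^{-1}$. A linear isometry therefore identifies them with the functions
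$$
K_\xi(\zeta)=\frac{(1-t_0)^{-1/2}}{1-\xi\zeta}
$$
in $L^2$ of the unit circle with normalized measure.

Let $\xi_1<\xi_2$ correspond to $a$ and $b$, and let $z=(\xi_2-\xi_1)/(1-\xi_1\xi_2)>0$. Clearing denominators verifies that
$$
K_{\xi_2}-K_{\xi_1}-z(1-\xi_1^2)\,\partial_\xi K_\xi\big|_{\xi=\xi_1}=z\,\frac{\zeta-\xi_1}{1-\xi_1\zeta}\,(K_{\xi_2}-K_{\xi_1}).
$$
The fraction on the right has modulus one on the circle. Taking $T$ to be the derivative term subtracted on the left gives $\|\Delta-T\|=z\|\Delta\|$.

The squared sine of the angle between $K_{\xi_1}$ and $K_{\xi_2}$ is
$$
1-\frac{(1-\xi_1^2)(1-\xi_2^2)}{(1-\xi_1\xi_2)^2}=z^2 .
$$
Hence $\|\Delta\|\ge z\|K_{\xi_1}\|=z\sqrt{1+\|\varphi(a)\|^2}$, and the lemma follows. ∎

*Proof of Theorem 4.* Minimizers exist because $\|\varphi(b)\|\to\infty$ as $|b|\to1$. By construction, $\|\varphi(\Pi(\phi))\|=\eta\le\|\phi\|$, which gives the energy inequality. If $\phi=\varphi(b)$, then $\delta=0$ and $\Pi(\phi)=b$.

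Take $\phi,\phi'\in H$ at distance $\epsilon$, and use primes for quantities associated with $\phi'$. Distance to a set is 1-Lipschitz, so $|\eta-\eta'|\le5\epsilon$. If $\eta$ or $\eta'$ vanishes, the lifted outputs are therefore at most $5\epsilon$ apart.

Suppose that both are positive. Then $\|\varphi(a)\|\ge\|\phi\|-\delta>3\delta$, so $a\ne0$, and likewise for $a'$. Since $X$ is convex, minimality of $a$ gives
$$
\langle\phi-\varphi(a),\ D\varphi(a)(a'-a)\rangle\le0 .
$$
Put $\Delta=\varphi(a')-\varphi(a)$. Lemma 4, and the same argument at $a'$, yield
$$
\langle\phi-\varphi(a),\Delta\rangle\le\tfrac13\|\Delta\|^2,\qquad
\langle\phi'-\varphi(a'),-\Delta\rangle\le\tfrac13\|\Delta\|^2 .
$$
Adding these gives $\frac13\|\Delta\|^2\le\langle\phi'-\phi,\Delta\rangle$, so $\|\Delta\|\le3\epsilon$. The case $\phi=\phi'$ proves uniqueness of the minimizer.

Finally, apply (4) to $\Pi(\phi)$ and $\Pi(\phi')$. These matrices have the same directions as $a$ and $a'$. Their norms are no larger, because $\eta\le\|\phi\|-\delta\le\|\varphi(a)\|$ and similarly for $\eta'$. The angular term is thus at most $\|\Delta\|^2\le9\epsilon^2$. By Lemma 3 with $t_0=0$ and $\nu=1$, the radial term is at most $2|\eta-\eta'|^2\le50\epsilon^2$. Hence $\varphi\circ\Pi$ is $\sqrt{59}$-Lipschitz, and so is the preimage map (1). ∎
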